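\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\newcommand{\ep}{\varepsilon}
\newcommand{\din}{\partial_{\rm in}}
\newcommand{\dout}{\partial_{\rm out}}

\title{Extremal sets and isoperimetric constants on Poisson configuration spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the edge isoperimetric constant of a Poisson measure with diffuse intensity of any finite mass $\lambda$. For fixed $a_0>0$ and large $\lambda$, we find a set of least vertex boundary among all measurable sets of given volume, for every volume in $[a_0,1/2]$ outside a set of Lebesgue measure $O(\lambda^{-1/4})$. The vertex isoperimetric constant is obtained exactly for $\lambda\leq\log2$ and for a set of large $\lambda$ of density one, and to second order as $\lambda\to\infty$.
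\end{abstract}

\noindent{\bf Key words:} Poisson measures, vertex boundary, symmetrization, Cheeger constants.\\
{\em Mathematics Subject Classification.} 60G57, 60E15, 60D05, 05D05.

\section{Introduction}

An isoperimetric inequality bounds the boundary of a set from below in terms of its volume. Its strongest form names a set for which the boundary is smallest. For the vertex boundary on the uniform cube this was done by Harper \cite{H1}. Bollob\'as and Leader \cite{BL} extended the optimality of Hamming balls to biased product measures, within the class of monotone sets. For arbitrary sets, inequalities of Gaussian type are known under product measures, including Poisson ones \cite{BG}, and under weak dependence \cite{CCZ}, but they do not identify minimizers.

Here the underlying space consists of the finite configurations of a space $X$, under a Poisson measure $\pi$ whose intensity $\sigma$ is diffuse with mass $\lambda<\infty$. Two configurations are neighbors if they differ by one point. Houdr\'e and Privault \cite{HP} introduced the corresponding boundary $\partial A=\din A\cup\dout A$ and a scale of isoperimetric constants $h_p$, whose endpoints are
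$$h_1=\inf_{0<\pi(A)<1/2}\frac{E\int_X|1_A(\omega+\delta_x)-1_A(\omega)|\,\sigma(dx)}{\pi(A)},\qquad
h_\infty=\inf_{0<\pi(A)<1/2}\frac{\pi(\partial A)}{\pi(A)}.$$
Their main estimates, cf. \cite[Sect.~6]{HP}, are
$$\frac12\leq h_1\leq4+4\sqrt\lambda,\qquad
\max\Big(\frac1{\sqrt{\pi\lambda}},\frac1{2\lambda}\Big)\leq h_\infty\leq\frac4\lambda+\frac4{\sqrt\lambda}.$$
A differently normalized version of $h_1$ is estimated in \cite{DJS}, sharply as $\lambda\to0$.

We prove that $h_1=\log2$ if $\lambda\geq\log2$, and that
$$h_1=\frac{\lambda}{e^\lambda-1},\qquad h_\infty=\frac{1+\lambda}{e^\lambda-1}\qquad\mbox{if }\lambda\leq\log2.$$
Our main result, Th.~\ref{main}, concerns large $\lambda$. Given $a$, let $k$ be the largest integer with $\pi(\omega(X)\geq k)\geq a$, and choose $B\subset X$ so that
\begin{equation}\label{Ha}
H_a=\{\omega:\ \omega(B)-\omega(X\setminus B)\geq k\}
\end{equation}
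has volume $a$. Fix $a_0>0$ and let $\lambda\geq\lambda_0(a_0)$. Then, for every $a\in[a_0,1/2]$ outside a set of measure $O(\lambda^{-1/4})$,
$$\pi(\partial A)\geq\pi(\partial H_a)\quad\mbox{and}\quad\pi(\din A)\geq\pi(\din H_a)\qquad\mbox{whenever }\pi(A)=a.$$
No monotonicity is assumed and there is no error term. The volumes of the sets $\{\omega(X)\geq k\}$ in this range are never exceptional, which gives a Poisson form of Harper's theorem. At the other volumes $H_a$ is neither increasing nor decreasing. We deduce that $h_\infty=2\pi(\partial H_{1/2})$ for a set of large $\lambda$ of density one, and that, with no exceptional values,
$$h_\infty=\sqrt{\frac8{\pi\lambda}}\,\Big(1-\frac5{36\lambda}+O(\lambda^{-2})\Big),\qquad\lambda\to\infty.$$
The threshold $\lambda_0$ is not made explicit. For $\lambda>\log2$ we do not determine $h_2$, whose analog on the uniform cube is treated in \cite{DIRX}.

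The method is a symmetrization on the cube in which the set and the product measure change together, at fixed volume. It draws on Zykov's cloning argument \cite{Z}, on bisection as in the localization method \cite{LS}, and on Hoeffding's pairwise variation of Bernoulli parameters \cite{Ho}. Hamming balls with a variable parameter also appear as extremal sets in \cite{H2}.

Sect.~\ref{s2} contains notation and one-dimensional estimates. The symmetrization is carried out in Sect.~\ref{s3}, and Sect.~\ref{s4} turns it into a comparison principle. Extremal sets are found in Sect.~\ref{s5} and the constants in Sect.~\ref{s6}. Sect.~\ref{s7} treats small intensities, and a Fourier computation is left to the Appendix.

\section{Preliminaries}\label{s2}

Let $X$ be a Polish space and $\sigma$ a diffuse Borel measure of mass $\lambda\in(0,\infty)$. All sets of configurations are measurable. Let
$$u_A(\omega)=\sigma\{x:1_A(\omega+\delta_x)\neq1_A(\omega)\},\qquad
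d_A(\omega)=\#\{x\in\omega:1_A(\omega-\delta_x)\neq1_A(\omega)\},$$
and $s_A=u_A+d_A$. The boundaries of \cite{HP} are $\partial A=\{s_A>0\}$, $\din A=A\cap\partial A$ and $\dout A=A^c\cap\partial A$. As in \cite[Def.~6.1]{HP},\footnote{The ratio built on the surface measure $\pi_s$, which is labelled $h_1$ in the introduction of \cite{HP}, is $h_2$ in that definition.} for $p\in[1,\infty]$,
$$h_p=\inf_{0<\pi(A)<1/2}\frac{E[(s_A/2)^{1/p}]}{\pi(A)},$$
where $s^{1/\infty}=1_{\{s>0\}}$. Inserting $1_A$, resp. $1_{A^c}$, in the expectation defines $h_p^+$, resp. $h_p^-$. The Mecke formula gives $E[u_A]=E[d_A]$, hence the expression of $h_1$ used above.

We denote by $\varphi$ and $\Phi$ the standard Gaussian density and distribution function, and by $N_t$ a Poisson variable of mean $t$. Let $\mathcal S$ be the class of sums
$$S=n_0+\xi_1+\dots+\xi_n+N_t-N'_{t'}$$
of independent terms, where $n_0\in\mathbb Z$ and $\xi_i$ is Bernoulli with parameter $p_i$. Such a representation has the {\em cost}
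$$c(S)=t+t'+\sum_ic(p_i),\qquad\mbox{where }c(p)=c(1-p)=p-\frac{p^2}{10}\mbox{ for }0\leq p\leq\frac12.$$
Note that ${\rm Var}\,S\leq c(S)$. To handle the three boundaries together, put for $\tau\in\{-\frac12,0,\frac12\}$
\begin{align*}
b_\tau(A)&=(\tfrac12+\tau)\,\pi(\din A)+(\tfrac12-\tau)\,\pi(\dout A),\\
b_\tau(S,j)&=(\tfrac12+\tau)\,P(S=j)+(\tfrac12-\tau)\,P(S=j-1).
\end{align*}
The first formula is also used for subsets of $\{0,1\}^n$, with the usual vertex boundaries and with $\pi$ replaced by the product measure $P_p$ of parameters $p=(p_1,\dots,p_n)$.

\begin{lemma}\label{oned}
Let $S\in\mathcal S$ have variance $v$, and let $j\in\mathbb Z$ and $a=P(S\geq j)$.
\begin{itemize}
\item[(i)] $b_\tau(S,j)\geq\min(a,1-a)/(6\sqrt{1+v})$.
\item[(ii)] Let $U(l)=P(S+l\geq j)$ and $\Delta U(l)=U(l+1)-U(l)$. As $v\to\infty$, uniformly in $S,j,l$,
$$v^{m/2}\Delta^mU(l)=\Phi^{(m)}\big((E[S]+l-j)/\sqrt v\big)+o(1),\qquad0\leq m\leq3.$$
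\item[(iii)] If $a\leq1/8$ then $b_\tau(S,j)\geq a/\sqrt{v+C_0}$, with $C_0$ an absolute constant.
\end{itemize}
\end{lemma}
\begin{proof}
In (i) and (iii) we may assume $0<a<1$.

(i) The law of $S$ is log-concave, so on its support $P(S=l)/P(S\geq l)$ is nondecreasing and $P(S=l)/P(S\leq l)$ is nonincreasing. Let $j'\in\{j-1,j\}$. Using the first ratio for $l\leq j'$ and the second for $l\geq j'$, we get $P(S=l)\leq P(S=j')/\min(a,1-a)$ for all $l$. By Chebyshev's inequality, $\max_lP(S=l)\geq3/(16\sqrt v+4)\geq1/(6\sqrt{1+v})$.

(ii) The case $m=0$ is the central limit theorem, which is uniform on $\mathcal S$ by Lyapunov's condition. For $m\geq1$,
$$\Delta^mU(l)=\frac1{2\pi}\int_{-\pi}^\pi(e^{i\theta}-1)^{m-1}E[e^{i\theta(S+l+1-j)}]\,d\theta.$$
Since $|E[e^{i\theta S}]|\leq e^{-v(1-\cos\theta)}$, dominated convergence applies after the substitution $\theta=u/\sqrt v$.

(iii) Let $l=\lfloor E[S]+\sqrt v\rfloor$. We have $1-\Phi(1)>1/8$ and $\varphi(1)>1-\Phi(1)$. For large $v$, (ii) therefore gives $l\leq j-1$ and $P(S=l)/P(S\geq l)\geq v^{-1/2}$, and the monotonicity of this ratio concludes. For bounded $v$ use (i).
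\end{proof}

For $g\in[-1,1]$ let $S_{\mu,g}=N_{\mu(1+g)/2}-N'_{\mu(1-g)/2}$. We call $\{S_{\mu,g}\geq j\}$, $j\in\mathbb Z$, a {\em half-space of mass $\mu$}, and its probability its {\em volume}. The next lemma is proved in the Appendix.

\begin{lemma}\label{exp}
Fix $Z>0$. There are $C^\infty$ functions $Y(\ep,g,z)$, $r_\tau(\ep,g,z)$ and $\rho_\tau(\ep,g)$, defined for $\ep$ near $0$, $|g|\leq1$ and $|z|\leq Z$, with the following property. If $\mu$ is large, $\ep=\mu^{-1/2}$ and $P(S_{\mu,g}\geq j)=\Phi(z)$, then
\begin{equation}\label{rel}
g=\frac{j-1/2}\mu+\ep Y(\ep,g,z),
\end{equation}
and $b_\tau(S_{\mu,g},j)$ equals
\begin{equation}\label{beta}
\beta_\tau(\mu,g,z):=\ep\varphi(z)\big(1+\ep z\,r_\tau(\ep,g,z)+\ep^2\rho_\tau(\ep,g)\big).
\end{equation}
Moreover $\rho_\tau$ is even in $\ep$, $\rho_0$ is even in $g$, and
$$r_\tau(0,g,z)=\frac g3+\tau,\qquad\rho_\tau(0,g)=-\frac{5g^2}{36}-\frac{g\tau}3.$$
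\end{lemma}

We pass from configurations to the cube by sampling. For $n>\lambda$, let $\zeta_1,\dots,\zeta_n$ be independent with law $\sigma/\lambda$, and set
$$\omega_x=\sum_ix_i\delta_{\zeta_i},\qquad A_n=\{x\in\{0,1\}^n:\omega_x\in A\},\qquad p_1=\dots=p_n=\lambda/n.$$
Let $I(A_n)$ be the sum over $i$ of the $P_p$-probability that flipping $x_i$ changes $1_{A_n}(x)$.

\begin{lemma}\label{sample}
As $n\to\infty$, we have $P_p(A_n)\to\pi(A)$ in probability, $\limsup E[b_\tau(A_n)]\leq b_\tau(A)$, and $(\lambda/n)E[I(A_n)]\to E[u_A]$.
\end{lemma}
\begin{proof}
When $x$ has law $P_p$, the configuration $\omega_x$ consists of a binomial number of independent points, and its law tends to $\pi$ in total variation. Hence $E[P_p(A_n)]\to\pi(A)$. Changing one $\zeta_i$ changes $P_p(A_n)$ by at most $\lambda/n$, so its variance is at most $\lambda^2/n$ by the Efron--Stein inequality.

If $x_i=0$, then $\zeta_i$ is independent of $\omega_x$. Almost surely, therefore, $s_A(\omega_x)=0$ implies that $1_{A_n}$ takes the same value at $x$ and at all its neighbors. This gives the second claim. Finally $(\lambda/n)E[I(A_n)]=E[u_A(\omega_x)\mid x_n=0]$, and $u_A\leq\lambda$.
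\end{proof}

\section{Symmetrization at fixed volume}\label{s3}

Call a $C^2$ function $\psi$ on $[0,\infty)$ {\em admissible} if $\psi'\geq0$ and $\psi''\leq\psi'/10$. Then
$$\Psi(p)=\psi\big(c(p_1)+\dots+c(p_n)\big)$$
is jointly concave in any two of its variables. Indeed, let $\gamma$ be the restriction of $\sum c(p_i)$ to a unit-speed segment along which only two variables move. Off finitely many points, where $\gamma'$ jumps down, we have $\gamma'^2\leq2$ and $\gamma''=-1/5$. Hence $(\psi\circ\gamma)''=\psi''\gamma'^2-\psi'/5\leq0$. The fact that $\psi$ may be strictly convex will be essential in Sect.~\ref{s5}.

\begin{theorem}\label{sym}
Let $\psi$ be admissible, and let $A\subset\{0,1\}^n$ satisfy $P_p(A)=a\in(0,1)$. There are a sum $S$ of at most $n$ independent Bernoulli variables and an integer $j$ such that
$$P(S\geq j)=a\qquad\mbox{and}\qquad b_\tau(S,j)+\psi(c(S))\leq b_\tau(A)+\Psi(p).$$
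\end{theorem}
\begin{proof}
In dimensions $m\leq n$, consider all pairs $(F,p)$ such that $p\in[0,1]^m$, the function $F:\{0,1\}^m\to\{-1,0,1,2\}$ is $1$-Lipschitz for the Hamming distance, and $P_p(F\geq1)=a$. Let
$$J(F,p)=(\tfrac12+\tau)P_p(F=1)+(\tfrac12-\tau)P_p(F=0)+\Psi(p).$$
The function equal to $2$, $1$, $0$, $-1$ on $A\setminus\din A$, $\din A$, $\dout A$, $A^c\setminus\dout A$ gives $J=b_\tau(A)+\Psi(p)$. By compactness $J$ has a minimum. We work in the least dimension $m$ in which it is attained. Every minimizer then has $p\in(0,1)^m$, since a deterministic coordinate could be deleted. Note that $J$ is unchanged by the flip $(x_i,p_i)\mapsto(1-x_i,1-p_i)$. Write $q_i=1-p_i$.

\smallskip
{\em Step 1: monotonicity.} Take a minimizer for which $\sum_xF(x)$ is largest. Let $F_0,F_1$ be its sections in direction $i$, and set
$$d^+=P_p(F_1\geq1>F_0),\qquad d^-=P_p(F_0\geq1>F_1).$$
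After a flip we may assume $d^+\geq d^-$. Suppose that $d^->0$, and let $\theta=d^-/d^+$. Define two new pairs by their sections and their $i$-th parameter:
$$F'=(F_0,F_0\vee F_1),\quad p_i'=(1-\theta)p_i;\qquad F''=(F_0\wedge F_1,F_1),\quad p_i''=p_i'+\theta.$$
Both functions are $1$-Lipschitz. With $a^0=P_p(F_0\geq1)$, the volumes are $a^0+p_i'd^+$ and $a^0-d^-+p_i''d^+$, and both equal $a$.

We have $q_ip_i'=p_i(1-p_i'')$, and the laws of $F_0\vee F_1$ and $F_0\wedge F_1$ have the same sum as those of $F_0$ and $F_1$. Thus the law of $F$ is the mixture of the laws of $F'$ and $F''$ with weights $q_i$ and $p_i$. Since $q_ip_i'+p_ip_i''=p_i$, concavity gives
$$q_iJ(F',p')+p_iJ(F'',p'')\leq J(F,p).$$
So $(F',p')$ is a minimizer. This is impossible, because $F'\geq F$ and $F'\neq F$. Hence $d^-=0$, and after flips the set $\{F\geq1\}$ is increasing.

\smallskip
{\em Step 2: symmetry.} Among the minimizers for which $\{F\geq1\}$ is increasing, take one maximizing
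$$\Sigma(F)=\sum_xF(x)\exp\Big(\sum_i2^ix_i\Big).$$
Fix two coordinates, say $1$ and $2$. Denote by $F_{00},F_{10},F_{01},F_{11}$ the sections, by $a_{00},\dots,a_{11}$ the probabilities that they are at least $1$, and by
$$w_{00}=q_1q_2,\quad w_{10}=p_1q_2,\quad w_{01}=q_1p_2,\quad w_{11}=p_1p_2$$
their weights. Let $r=w_{10}/(w_{10}+w_{01})$. In $[0,1]^2$ the equation $(1-r)^2st=r^2(1-s)(1-t)$ defines an arc from $(1,0)$ to $(0,1)$. Since $\sqrt{st}+\sqrt{(1-s)(1-t)}\leq1$, on this arc
\begin{equation}\label{arc}
st\leq r^2,\qquad(1-s)(1-t)\leq(1-r)^2.
\end{equation}
The quantity
$$sw_{00}(a_{00}-a)+w_{10}(a_{10}-a)+tw_{11}(a_{11}-a)$$
equals $q_2\big(P_p(F\geq1\mid x_2=0)-a\big)\leq0$ at $(1,0)$, and equals $p_1\big(P_p(F\geq1\mid x_1=1)-a\big)\geq0$ at $(0,1)$. Choose a point of the arc where it vanishes, and split the weights into the triples
$$w'=(sw_{00},\,w_{10},\,tw_{11}),\qquad w''=((1-s)w_{00},\,w_{01},\,(1-t)w_{11}).$$
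Their sums $W',W''$ are positive and add up to $1$.

Consider a nonnegative triple $(w_0,w_1,w_2)$ with sum $W>0$ and discriminant $\delta=w_1^2-4w_0w_2\geq0$. Factoring $w_0+w_1y+w_2y^2$ shows that it is $W$ times the law of a sum of two independent Bernoulli variables. Their parameters have sum $(w_1+2w_2)/W$ and difference $\sqrt\delta/W$. Now $w_{00}w_{11}=w_{10}w_{01}$ and $w_{10}-w_{01}=p_1-p_2$, so \eqref{arc} gives
$$\delta'\geq r^2(p_1-p_2)^2,\qquad\delta''\geq(1-r)^2(p_1-p_2)^2.$$
Thus $w'$ and $w''$ yield parameters $p_1'\geq p_2'$ and $p_1''\geq p_2''$. Keep the other parameters, and let $\bar p=W'p'+W''p''$. Then
$$\bar p_1+\bar p_2=p_1+p_2,\qquad\bar p_1-\bar p_2=\sqrt{\delta'}+\sqrt{\delta''}\geq|p_1-p_2|.$$
Hence $(p_1,p_2)$ lies on the segment from $(\bar p_1,\bar p_2)$ to $(\bar p_2,\bar p_1)$. By concavity and symmetry,
\begin{equation}\label{cost}
W'\Psi(p')+W''\Psi(p'')\leq\Psi(\bar p)\leq\Psi(p).
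\end{equation}

Let $F'$ have sections $(F_{00},F_{10},F_{10},F_{11})$, and let $F''$ have sections $(F_{00},F_{01},F_{01},F_{11})$. Both are $1$-Lipschitz, and $\{F'\geq1\}$, $\{F''\geq1\}$ are increasing. The law of $F$ under $P_p$ is the mixture, with weights $W',W''$, of the laws of $F'$ under $P_{p'}$ and of $F''$ under $P_{p''}$. The choice of $(s,t)$ gives volume $a$ to the first pair, hence also to the second. By \eqref{cost} both are minimizers.

The differences $\Sigma(F')-\Sigma(F)$ and $\Sigma(F)-\Sigma(F'')$ are positive multiples of
$$\sum_{x_3,\dots,x_m}(F_{10}-F_{01})(x_3,\dots,x_m)\exp\Big(\sum_{i\geq3}2^ix_i\Big).$$
By maximality this sum vanishes. Since $e$ is transcendental, $F_{10}=F_{01}$.

\smallskip
The set $\{F\geq1\}$ is now increasing and symmetric, so it equals $\{S\geq j\}$ with $S=x_1+\dots+x_m$ and $1\leq j\leq m$. The Lipschitz condition forces $F=1$ on $\{S=j\}$ and $F=0$ on $\{S=j-1\}$. Therefore $J(F,p)\geq b_\tau(S,j)+\psi(c(S))$.
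\end{proof}

\begin{corollary}\label{red}
Let $\psi$ be admissible and $0<\pi(A)<1$. There are $S_n\in\mathcal S$ and $j_n\in\mathbb Z$ such that $P(S_n\geq j_n)\to\pi(A)$ and
$$\limsup_{n\to\infty}\big(b_\tau(S_n,j_n)+\psi(c(S_n))\big)\leq b_\tau(A)+\psi(\lambda).$$
\end{corollary}
\begin{proof}
Since $b_\tau\geq0$, Lemma~\ref{sample} provides realizations of $A_n$ with $P_p(A_n)\to\pi(A)$ and $b_\tau(A_n)\leq b_\tau(A)+o(1)$. Apply Th.~\ref{sym} to them, noting that $nc(\lambda/n)\to\lambda$.
\end{proof}

\section{Comparison with half-spaces}\label{s4}

We now remove the Bernoulli terms from the sums in Cor.~\ref{red}.

\begin{prop}\label{comp}
For every $Z>0$ there are $\kappa,\lambda_0>0$ with the following property. Let $\lambda\geq\lambda_0$, $|z|\leq Z$, $0<\nu\leq\frac35\varphi(z)\lambda^{-3/2}$ and $\alpha\leq3\nu\lambda$, and put
\begin{equation}\label{Lam}
\Lambda(\mu)=\alpha-\nu(\mu-\lambda)-\frac\nu{100}\Big(\sqrt{1+(\mu-\lambda)^2}-1\Big).
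\end{equation}
Assume that $b_\tau(S_{\mu,g},j)\geq\Lambda(\mu)$ for all half-spaces of volume $\Phi(z)$ and mass $\mu\in[\kappa\lambda,4\lambda]$. Then $b_\tau(A)\geq\alpha$ whenever $\pi(A)=\Phi(z)$.
\end{prop}
\begin{proof}
The function $\psi=\alpha+\nu\lambda-\Lambda$ satisfies $\psi(s)\geq\nu s$, $|\psi'-\nu|\leq\nu/100$ and $\psi''\leq\nu/100$, so it is admissible. Suppose that $b_\tau(A)<\alpha$. For some $\eta>0$, Cor.~\ref{red} gives pairs $(S,j)$, with $P(S\geq j)$ arbitrarily close to $\Phi(z)$, such that
\begin{equation}\label{bad}
b_\tau(S,j)+\psi(c(S))\leq\alpha+\nu\lambda-\eta.
\end{equation}
The right side is at most $4\nu\lambda\leq\lambda^{-1/2}$. With Lemma~\ref{oned}(i), this shows that every such pair satisfies
\begin{equation}\label{range}
\kappa\lambda\leq{\rm Var}\,S\leq c(S)\leq4\lambda,
\end{equation}
where $\kappa$ depends only on $Z$. We claim that a Bernoulli term can be replaced by a Poisson term, keeping both $P(S\geq j)$ and \eqref{bad}.

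Write $S=S'+\xi$, where $\xi$ has parameter $p\in(0,1)$. We may assume $p\leq1/2$, as otherwise we pass to $(-S,1-j,-\tau,-z)$. By stochastic ordering and continuity, there is $t\leq-\log(1-p)\leq\log2$ such that $P(S'+N_t\geq j)=P(S\geq j)$.

For bounded $V:\mathbb Z\to\mathbb R$, the discrete Taylor formula gives
\begin{equation}\label{taylor}
E[V(N_t)]-E[V(\xi)]=(t-p)\Delta V(0)+\sum_{l\geq0}\gamma_l\Delta^2V(l),
\end{equation}
where $\gamma_l=E[(N_t-l-1)^+]$, $\sum\gamma_l=t^2/2$ and $\sum l\gamma_l=t^3/6$. Let $v={\rm Var}\,S'$ and $U(l)=P(S'+l\geq j)$. Below, $o(1)$ refers to $\lambda\to\infty$ and is uniform once $Z$ is fixed. By \eqref{range}, Lemma~\ref{oned}(ii) applies to $S'$, and $(E[S']-j)/\sqrt v=z+o(1)$.

For $V=U$ the left side of \eqref{taylor} vanishes, whence
$$t-p=\frac{t^2}{2\sqrt v}(z+o(1)).$$
Next take $V(l)=(\frac12+\tau)\Delta U(l-1)+(\frac12-\tau)\Delta U(l)$. We obtain
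\begin{align*}
b_\tau(S'+N_t,j)-b_\tau(S,j)&=\frac{t^2}{2v^{3/2}}\big(z\varphi'(z)+\varphi''(z)+o(1)\big)\\
&\leq-\Big(\frac1{16}+o(1)\Big)t^2\varphi(z)\lambda^{-3/2},
\end{align*}
because $z\varphi'+\varphi''=-\varphi$ and $v\leq4\lambda$. The cost increases by $t-c(p)=t^2(1/10+o(1))$. Hence $\psi(c(S))$ increases by at most $(0.0606+o(1))t^2\varphi(z)\lambda^{-3/2}$. Since $0.0606<1/16$, the claim follows.

The new pair again satisfies \eqref{range}, so the replacement can be repeated. It ends with a half-space of mass in $[\kappa\lambda,4\lambda]$ that satisfies \eqref{bad}. As the volume tends to $\Phi(z)$, with $\lambda$ fixed, the parameters $(\mu,g,j)$ stay bounded. A limit point is a half-space of volume $\Phi(z)$ with $b_\tau(S_{\mu,g},j)\leq\Lambda(\mu)-\eta$, a contradiction.
\end{proof}

\section{Extremal sets}\label{s5}

For $k\geq1$, define $m_k(a)$ by $P(N_{m_k(a)}\geq k)=a$. The integer in \eqref{Ha} is determined by $m_k(a)\leq\lambda<m_{k+1}(a)$. For $\mu\geq m_k(a)$, the probability $P(S_{\mu,g}\geq k)$ increases strictly with $g$, from $0$ to at least $a$. It therefore equals $a$ at a unique point $g_k(\mu)$. The set $H_a$ is obtained by taking $\sigma(B)=\lambda(1+g_k(\lambda))/2$, and $b_\tau(H_a)=b_\tau(S_{\lambda,g_k(\lambda)},k)$.

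\begin{theorem}\label{main}
For every $a_0\in(0,1/2)$ there are $K$ and $\lambda_0$ such that the following holds. Let $\lambda\geq\lambda_0$, $a\in[a_0,1/2]$ and $m_k(a)\leq\lambda<m_{k+1}(a)$. If
\begin{equation}\label{gap}
m_{k+1}(a)-\lambda\geq K\big(\sqrt{1-2a}\,\lambda^{-1/4}+\lambda^{-1/2}\big),
\end{equation}
then every set $A$ with $\pi(A)=a$ satisfies
$$\pi(\partial A)\geq\pi(\partial H_a)\qquad\mbox{and}\qquad\pi(\din A)\geq\pi(\din H_a).$$
Without \eqref{gap}, both inequalities hold up to an additive error $K((1-2a)\lambda^{-2}+\lambda^{-5/2})$.
\end{theorem}
\begin{proof}
Let $z=\Phi^{-1}(a)\leq0$ and $\tau\in\{0,\frac12\}$, and drop $a,z,\tau$ from the notation. The positive constants $C,C_1$ and all implied constants depend only on $a_0$. Note that $|z|$ is comparable to $1-2a$.

By Lemma~\ref{exp}, for small $\ep$ we have $1/4\leq\partial_gr\leq1/2$. Also, for $g\in[0,1]$, we have $\partial_g\rho\leq0$ and $\rho(\ep,-g)\geq\rho(\ep,g)$. When $\tau=0$ this holds because $\rho$ is even and concave in $g$. When $\tau=1/2$ it follows from $\partial_g\rho=-5g/18-1/6+O(\ep)$ on $[-1,1]$. Hence, for large $\mu$ and $g\in[0,1]$,
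\begin{gather}
-C(|z|\mu^{-1}+\mu^{-3/2})\leq\partial_g\beta(\mu,g)\leq0,\label{g1}\\
\beta(\mu,-g)-\beta(\mu,g)\geq g|z|/(C\mu).\label{g2}
\end{gather}
In particular, every half-space of volume $a$ and large mass $\mu$ satisfies
\begin{equation}\label{low1}
b(S_{\mu,g},j)\geq f(\mu):=\beta(\mu,1).
\end{equation}
By \eqref{beta}, $f$ is convex for large $\mu$, with $f(\mu)\sim\varphi(z)\mu^{-1/2}$ and $-f'(\mu)\sim\frac12\varphi(z)\mu^{-3/2}$. Prop.~\ref{comp}, with $\alpha=f(\lambda)$ and $\nu=-f'(\lambda)$, gives $b(A)\geq f(\lambda)$.

Taking $g=1$ in \eqref{rel} shows that $m_{k+1}-m_k=1+O(\lambda^{-1/2})$. On $[m_k,m_{k+1}]$, implicit differentiation of \eqref{rel} gives $g_k'=O(\lambda^{-1})$ and $g_k''=O(\lambda^{-2})$, while $g_k(m_k)=1$. By \eqref{beta} and \eqref{g1}, the function $R(\mu)=\beta(\mu,g_k(\mu))-f(\mu)$ satisfies $R(m_k)=0$ and, on this interval,
\begin{equation}\label{R}
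0\leq R\leq C(|z|\lambda^{-2}+\lambda^{-5/2}),\qquad R'=O(\lambda^{-2}),\qquad R''=O(\lambda^{-3}).
\end{equation}
Since $b(H_a)=f(\lambda)+R(\lambda)$, the last assertion of the theorem follows.

To remove the error we use the fact that $j$ is an integer. We claim that a half-space of volume $a$ and mass $\mu\in[m_k,m_{k+1})$ satisfies
\begin{equation}\label{low2}
b(S_{\mu,g},j)\geq f(\mu)+R(\mu).
\end{equation}
If $|g|\leq g_k(\mu)$, this follows from \eqref{g1} and \eqref{g2}. Every $S_{\mu,g}$ is stochastically smaller than $N_\mu$, and $P(N_\mu\geq k+1)<a$. Thus $j\leq k$, which forces $g\leq g_k(\mu)$.

There remains the case $g<-g_k(\mu)$. Then $P(S_{\mu,|g|}\geq1-j)=1-a\geq a$, so that $1-j\leq k$ as well. By \eqref{rel},
$$|g|-g_k(\mu)\leq\ep\big(Y(\ep,|g|,-z)-Y(\ep,g_k(\mu),z)\big),$$
and hence $|g|-g_k(\mu)=O(\ep|z|)$. By \eqref{g1}, $\beta(\mu,|g|)\geq\beta(\mu,g_k(\mu))-O(\ep^3|z|)$. By \eqref{g2} and $|g|\geq1/2$, $\beta(\mu,g)\geq\beta(\mu,|g|)+\ep^2|z|/(2C)$. This proves \eqref{low2}.

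Now take $\alpha=(f+R)(\lambda)$ and $\nu=-(f+R)'(\lambda)$ in \eqref{Lam}. These values satisfy the size conditions of Prop.~\ref{comp}. Since $f$ is convex, $\Lambda\leq f+Q$ for all large $\mu$, where $Q$ is the concave function
$$Q(\mu)=R(\lambda)+R'(\lambda)(\mu-\lambda)-\frac\nu{100}\Big(\sqrt{1+(\mu-\lambda)^2}-1\Big).$$
As $\nu$ has order $\lambda^{-3/2}$, \eqref{R} gives
$$Q(\mu)\leq R(\mu)-\frac{(\mu-\lambda)^2}{C_1\lambda^{3/2}},\qquad m_k\leq\mu\leq m_{k+1}.$$
In particular $Q(m_k)\leq0$. Under \eqref{gap}, with $K$ large, also $Q(m_{k+1})\leq0$. Since $Q(\lambda)\geq0$, concavity yields $Q\leq0$ outside $(m_k,m_{k+1})$. If $\lambda=m_k$, we use here that $Q'(m_k)=R'(m_k)\geq0$.

By \eqref{low1} and \eqref{low2}, it follows that $b(S_{\mu,g},j)\geq\Lambda(\mu)$ for all half-spaces of volume $a$ and large mass. Prop.~\ref{comp} gives $b(A)\geq\alpha=b(H_a)$.
\end{proof}

If $\lambda=m_k(a)$, then $H_a=\{\omega(X)\geq k\}$, and \eqref{gap} holds for large $\lambda$ because $m_{k+1}(a)-m_k(a)\to1$. In general, let $d=2K\lambda^{-1/4}$. A volume which violates \eqref{gap} lies between $P(N_\lambda\geq k+1)$ and $P(N_{\lambda+d}\geq k+1)$ for some $k$. These intervals have total length $E[N_{\lambda+d}]-E[N_\lambda]=d$, which is the bound stated in the introduction.

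\section{Values of the isoperimetric constants}\label{s6}

In this section $m_k=m_k(1/2)$, the median of the Gamma law of shape $k$.

\begin{theorem}\label{hinf}
There is an absolute constant $K$ such that, if $\lambda\geq K$ and $m_k\leq\lambda\leq m_{k+1}-K/\sqrt\lambda$, then
$$h_\infty=2P(S=k-1)+2P(S=k),\qquad h_\infty^+=h_\infty^-=2P(S=k).$$
Here $S=N_t-N'_{\lambda-t}$, and $t\in(0,\lambda]$ is determined by $P(S\geq k)=1/2$. Moreover, as $\lambda\to\infty$ without restriction,
$$h_\infty=\sqrt{\frac8{\pi\lambda}}\Big(1-\frac5{36\lambda}+O(\lambda^{-2})\Big),\qquad
h_\infty^\pm=\sqrt{\frac2{\pi\lambda}}\Big(1-\frac{11}{36\lambda}+O(\lambda^{-2})\Big).$$
\end{theorem}
Since $m_{k+1}-m_k\to1$, the values $\lambda\leq L$ left out of the first statement have Lebesgue measure $O(\sqrt L)$.
\begin{proof}
The infimum $i_\tau$ of $b_\tau(A)/\pi(A)$ over $0<\pi(A)<1/2$ equals $h_\infty^-$, $h_\infty/2$, $h_\infty^+$ for $\tau=-\frac12,0,\frac12$. Let $H=H_{1/2}$. We have $i_\tau\leq2b_{|\tau|}(H)$. For $\tau\geq0$, this is seen by shrinking $B$ slightly in \eqref{Ha}. For $\tau=-1/2$, remove from $H^c$ a set $M$ of small positive measure, and use $\dout(H^c\setminus M)\subset\din H\cup M$.

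The proof of Th.~\ref{main}, for $a=1/2$ and $|\tau|$, provides a function $\Lambda$ of the form \eqref{Lam} such that
\begin{equation}\label{half}
b_\tau(S_{\mu,g},j)\geq\Lambda(\mu)
\end{equation}
for all half-spaces of volume $1/2$ and large mass. For $\tau=-1/2$ one passes to complements. We may always take $\alpha=\beta_{|\tau|}(\lambda,1,0)$, and under the condition on $\lambda$ we may take $\alpha=b_{|\tau|}(H)$. These two values differ by $O(\lambda^{-5/2})$, and Lemma~\ref{exp} gives
$$\beta_{|\tau|}(\lambda,1,0)=\frac1{\sqrt{2\pi\lambda}}\Big(1-\frac{5+12|\tau|}{36\lambda}+O(\lambda^{-2})\Big).$$
It is therefore enough to prove $b_\tau(A)\geq2a\alpha$ when $a=\pi(A)<1/2$.

Let first $a\leq1/10$. Apply Cor.~\ref{red} with $\psi(s)=\frac a2(\lambda+C_0)^{-3/2}s$. Lemma~\ref{oned}(iii) and the convexity of $(s+C_0)^{-1/2}$ give $b_\tau(A)\geq a/\sqrt{\lambda+C_0}$. This exceeds $2a\alpha$ for large $\lambda$, since $2\varphi(0)<1$.

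Let now $a=\Phi(z)\in[1/10,1/2)$, and consider a half-space $\{S_{\mu,g}\geq j\}$ of volume $a$ and mass $\mu\in[\kappa\lambda,4\lambda]$. By \eqref{beta}, the $z$-derivative of $\log(\beta_\tau/\Phi)$ is $-z-\varphi(z)/\Phi(z)+O(\ep)\leq-1/C$. Hence
$$b_\tau(S_{\mu,g},j)/a\geq2\beta_\tau(\mu,g,0)+|z|/(C\sqrt\lambda),$$
with a larger $C$. Add an independent $N_s$ to $S_{\mu,g}$, increasing $s$ until the volume is $1/2$. The volume grows at rate $P(S_{\mu,g}+N_s=j-1)$, so Lemma~\ref{oned}(i) gives $s=O(|z|\sqrt\lambda)$. The resulting half-space has parameters $\mu+s$ and $g'=g+O(s/\lambda)$. By \eqref{beta} and \eqref{half},
$$\beta_\tau(\mu,g,0)\geq\beta_\tau(\mu+s,g',0)-O(|z|/\lambda)\geq\Lambda(\mu)-O(|z|/\lambda).$$
Thus $b_\tau(S_{\mu,g},j)\geq2a\Lambda(\mu)$ for large $\lambda$. Since $\varphi/\Phi$ decreases, $2a\varphi(0)\leq\varphi(z)$. So Prop.~\ref{comp} applies to $2a\Lambda$ and gives $b_\tau(A)\geq2a\alpha$.
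\end{proof}

The edge constant needs only induction on the dimension. We follow the scheme of the biased edge isoperimetric inequality, cf. \cite{KK} and \cite[Th.~1.6]{EKL}, whose Poisson limit gives the next inequality for monotone sets.

\begin{theorem}\label{h1}
For every $\lambda>0$ and every $A$ with $\pi(A)=a\leq1/2$,
$$E[u_A]\geq(1-a)\log\frac1{1-a}.$$
Consequently $h_1=\ell/(e^\ell-1)$, where $\ell=\min(\lambda,\log2)$.
\end{theorem}
\begin{proof}
Let $L(x)=L(1-x)=-(1-x)\log(1-x)$ for $x\in[0,1/2]$. This function is concave and $1$-Lipschitz on $[0,1]$. We claim that
\begin{equation}\label{breg}
L(x)+L'(x)(y-x)-L(y)\leq|y-x|,\qquad x\neq1/2.
\end{equation}
By symmetry let $x=1-e^{-t}<1/2$, so that $L'(x)=1-t\geq0$. For $y\leq x$, the left side is at most $L(x)-L(y)\leq x-y$. For $y\geq x$, \eqref{breg} reads $L(y)\geq t(1-y)$. This holds because $L(y)/(1-y)$ is nondecreasing, by concavity.

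Put $x_t=y+e^{-t}(x-y)$. By \eqref{breg}, the derivative of $e^t(L(x_t)-L(y))$ is at most $|x-y|$ almost everywhere. Integrating up to $\log(1/q)$, where $q=1-p$, and using $q\log(1/q)\leq p$, we get
$$L(qx+py)\leq qL(x)+pL(y)+p|x-y|.$$
If the two sections of a subset of the cube in some direction have measures $x$ and $y$, flipping that coordinate changes the indicator with probability at least $|x-y|$. Induction on the dimension, with $p=\lambda/n$, gives $L(P_p(A_n))\leq(\lambda/n)I(A_n)$. Lemma~\ref{sample} then yields the inequality.

For $a=1-e^{-t}$ we have $L(a)/a=t/(e^t-1)$, which decreases in $t$. Equality holds for $\{\omega(B)\geq1\}$ with $\sigma(B)=t\leq\lambda$. Finally, if $\lambda\leq\log2$ and $\pi(A)<1/2$, then $A$ omits the empty configuration, so $t\leq\lambda$.
\end{proof}

\section{A remark on small intensities}\label{s7}

When the empty configuration carries at least half of the mass, the whole scale of constants can be computed.

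\begin{prop}
If $\lambda\leq\log2$, then for all $p\in[1,\infty]$,
$$h_p^+=\frac{2^{-1/p}\lambda}{e^\lambda-1},\qquad h_p^-=\frac{(\lambda/2)^{1/p}}{e^\lambda-1},\qquad h_p=h_p^++h_p^-.$$
\end{prop}
\begin{proof}
Let $\pi(A)<1/2$, so that $\emptyset\notin A$. Let $\omega_n=\delta_{\zeta_1}+\dots+\delta_{\zeta_n}$ and $e_n=P(\omega_{n-1}\notin A,\ \omega_n\in A)$. Since $P(\omega_n\in A)\leq e_1+\dots+e_n$, and $P(N_\lambda\geq n)/P(N_\lambda=n)$ decreases in $n$,
$$\pi(A)\leq\sum_{n\geq1}P(N_\lambda\geq n)e_n\leq\frac{e^\lambda-1}\lambda\sum_{n\geq1}P(N_\lambda=n)e_n.$$
The last sum is at most $\pi(A\cap\{d_A\geq1\})\leq E[1_As_A^{1/p}]$. As $u_A\leq\lambda$, it is also at most
$$\lambda\sum_{n\geq1}P(N_\lambda=n-1)e_n=E[1_{A^c}u_A]\leq\lambda^{1-1/p}E[1_{A^c}s_A^{1/p}].$$
This proves the lower bounds. All three are approached by $\{\omega(B)\geq1\}$ as $\sigma(B)\uparrow\lambda$.
\end{proof}

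For $\lambda>\log2$, the same sets with $\sigma(B)\uparrow\log2$ give $h_2\leq(\log2+\sqrt{\log2})/\sqrt2$. We do not know whether this is an equality.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{exp}]
Put $M=\exp((\cos\ep u-1)/\ep^2)$ and $\Theta=yu+g(\sin\ep u-\ep u)/\ep^2$. With integrals over $|\ep u|\leq\pi$, define
$$T(\ep,g,y)=\frac12+\frac1{2\pi}\int M\,\frac{\ep\sin\Theta}{2\sin(\ep u/2)}\,du,\qquad
G(\ep,g,y)=\frac1{2\pi}\int M\cos\Theta\,du.$$
The characteristic function of $S_{\mu,g}$ is $\exp(\mu(\cos\theta-1)+i\mu g\sin\theta)$. For $\ep=\mu^{-1/2}$ and $y=\ep(\mu g-j+1/2)$, Fourier inversion gives
$$P(S_{\mu,g}\geq j)=T(\ep,g,y),\qquad b_\tau(S_{\mu,g},j)=\ep G(\ep,g,y-\ep\tau),\quad\tau=\pm\tfrac12.$$
The case $\tau=0$ is obtained throughout by averaging these two.

The integrands extend smoothly to $\ep=0$. For bounded $g,y$, each of their derivatives in $(\ep,g,y)$ is bounded by a polynomial in $u$ times $e^{-2u^2/\pi^2}$. The terms coming from the endpoints are $O(|\ep|^m)$ for every $m$. Hence $T$ and $G$ are $C^\infty$ near $\ep=0$, and expanding the integrands gives
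\begin{align*}
T&=\Phi(y)+\frac{g\ep}6\varphi''(y)+O(\ep^2),\\
G&=\varphi(y)+\frac{g\ep}6\varphi'''(y)+\ep^2\Big(\frac{\varphi^{(4)}(y)}{24}+\frac{g^2\varphi^{(6)}(y)}{72}\Big)+O(\ep^3).
\end{align*}
For small $\ep$, the equation $T=\Phi(z)$ has a unique solution $y=Y(\ep,g,z)$ in $[-Z-1,Z+1]$. It is smooth, and $Y=z-g\ep(z^2-1)/6+O(\ep^2)$. By the central limit theorem, the value of $y$ attached to a half-space of volume $\Phi(z)$ and large mass lies in this interval. This proves \eqref{rel}.

For $\tau=\pm1/2$, let $\Gamma(\ep,g,z)=G(\ep,g,Y-\ep\tau)/\varphi(z)$. Substitution gives $\Gamma=1+\ep z(g/3+\tau)+O(\ep^2)$. At $z=0$ we have $Y-\ep\tau=\ep(g/6-\tau)+O(\ep^2)$, and the coefficient of $\ep^2$ in $\Gamma$ is
$$-\frac12\Big(\frac g6-\tau\Big)^2+\frac g2\Big(\frac g6-\tau\Big)+\frac18-\frac{5g^2}{24}=-\frac{5g^2}{36}-\frac{g\tau}3.$$
The functions
$$r_\tau=\frac{\Gamma(\ep,g,z)-\Gamma(\ep,g,0)}{\ep z},\qquad\rho_\tau=\frac{\Gamma(\ep,g,0)-1}{\ep^2}$$
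therefore extend smoothly, with the stated values at $\ep=0$. Finally, each of the substitutions $(\ep,y)\mapsto(-\ep,-y)$ and $(g,y)\mapsto(-g,-y)$ turns $T$ into $1-T$ and preserves $G$. The first shows that $\rho_\tau$ is even in $\ep$. The second gives $\rho_{-\tau}(\ep,-g)=\rho_\tau(\ep,g)$, so $\rho_0$ is even in $g$.
\end{proof}

\end{document}
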